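# MULTISCALE SINGULAR VALUES OF CONCENTRATED DATA ON A SPHERE: A RANK-ONE LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many dimensions PCA can discard by being restricted to a ball, at the scales that a sample of moderate size reaches. We assume that the data have mean zero, lie on the sphere of radius $\sqrt K$, satisfy a log-Sobolev inequality with constant independent of $K$, and have effective rank of order $K$. For most centers, and all balls of mass at least $\exp(-K^{1/2-\delta})$, we show that the local covariance is asymptotically the global covariance minus an explicit matrix of rank one. The exponent $1/2$ is optimal in this class.

For isotropic data spanning $K$ dimensions and at most $\exp(K^{1/2-\delta})$ samples, the largest spectral gap in balls with at least $K\log^2K$ points is therefore at $K-1$ or $K$, whatever the intrinsic dimension. For noiseless isotropic data and balls with at least $2K$ points, we find the sharp linear sample size at which it first moves to $K-1$.

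***Keywords*—** Dimension estimation, multiscale analysis, concentration of measure, random matrices

## 1. INTRODUCTION

We are concerned with what principal component analysis (PCA) gains from being applied locally when the intrinsic dimension is large. Data on a curved $k$-dimensional manifold span a space of larger dimension $K$, and global PCA reports $K$. Local PCA [7] tries to discard the $K-k$ extra directions by restricting the data to a ball. Little, Maggioni and Rosasco [13, 14] developed a multiscale version, MSVD. They proved that the $k$-th spectral gap is the largest at scales where the manifold is nearly flat, once the ball contains of order $k\log k$ points. The guarantees of [10, 12] also work at nearly flat scales.

Nearly flat balls typically have very small mass, and the total sample size in [13] contains a factor exponential in $k$. Yet the experiments there recover the dimension of $\mathbb S^{23}$ from 1000 points. In such a sample even nearest neighbors are at a distance comparable to the radius of the sphere, so flatness does not explain the success. This raises a question: *how many dimensions can localization remove at the scales that the sample actually reaches?*

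For concentrated data on a sphere, and samples of size up to $\exp(K^{1/2-\delta})$, we show that the answer is one. This is exactly what is needed for $\mathbb S^k$, where the largest gap finds the dimension from a *total* number of noiseless samples linear in $k$. It is not enough for a product of two spheres, a flat torus or a rotation group. At these scales all of them have asymptotically the multiscale singular values of the sphere that contains them.

The closest earlier work is on projections. Hall and Li [8] showed that conditional means given a uniformly random projection are nearly linear. Leeb [11] and Steinberger and Leeb [18] showed that conditional covariances are nearly those of a Gaussian. These results require a density, and the estimates of [18] cover conditioning values of order $\sqrt{\log K}$; reaching polynomial order is noted as a difficulty in [18, §3.2].

Under different hypotheses, we condition on half-spaces up to almost $K^{1/4}$ standard deviations from the mean. The direction is a data point, and the law may be supported on a manifold. The law of the inner product of two data points is studied, for log-concave distributions, in [9]. Our linear threshold is a spiked covariance phenomenon of the kind found in [4] and, for reweighted Gaussian samples, in [15].

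## 2. SETTING AND MAIN RESULTS

**Definitions.** We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. Eigenvalues $\lambda_i$ are in decreasing order, and $\Delta_i=\lambda_i-\lambda_{i+1}$. Empirical covariances are centered at the empirical mean and normalized by the number of points. For a standard Gaussian $G$, with density $\varphi$, let
$$\bar\Phi(t)=\mathbb P(G\ge t),\qquad V(t)=\operatorname{Var}(G\mid G\ge t).$$
The function $V$ decreases strictly from $1$ to $0$ [17].

**Set-up.** Let $X\in\mathbb R^D$ have law $\mu$ and covariance $\Sigma$. As in [13], $X_{z,r}$ is $X$ conditioned on the closed ball $B_z(r)$. We observe $\tilde x_i=x_i+\sigma\xi_i$, $i\le n$, where the $x_i$ are i.i.d. with law $\mu$. We take $\tilde z=\tilde x_1$ as center and let $\tilde X_{n,\tilde z,r}$ be the set of observations in $B_{\tilde z}(r)$. Limits are taken as $K\to\infty$, with the parameters $\rho,\delta,\sigma_0$ below fixed. "W.h.p." means with probability tending to one.

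### 2.1. Assumptions on the Geometry

- **(G1)** $\mathbb EX=0$ and $|X|^2=K$ almost surely.
- **(G2)** $\operatorname{Ent}_\mu(f^2)\le2\rho\,\mathbb E|\nabla f|^2$ for all smooth $f:\mathbb R^D\to\mathbb R$.
- **(G3)** $b^2:=\operatorname{tr}\Sigma^2\ge K/\rho$.

By (G2), $\Sigma\preceq\rho I$, so (G3) says that of order $K$ eigenvalues have order one. We call $\mu$ *isotropic* if $\Sigma$ is an orthogonal projection of rank $K<D$.

### 2.2. Assumptions on the Noise

The $\xi_i$ are i.i.d. $\mathcal N(0,I_D)$, independent of the $x_i$. Either $\sigma=0$, or $\sigma^2D\le\sigma_0^2K$ and $D\ge K^2$. Thus, as in [13], the noise vectors may be as long as the data vectors when $D$ is large.

### 2.3. Main results

For $z\in\operatorname{supp}\mu$ put
$$W=\frac{X\cdot z}{b},\qquad u=\frac{\Sigma z}{b},\qquad \Gamma_z(t)=\Sigma-(1-V(t))\,uu^{T}.$$
If $r^2=2K-2bt$, then $X\in B_z(r)$ exactly when $W\ge t$.

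**Theorem 2.1 (rank-one law).** *Assume (G1)–(G3), let $0<\delta<1/2$, and let $K\ge K_0(\rho,\delta)$. There is a set $\mathcal Z$ with $\mu(\mathcal Z)\ge1-1/K$ such that, for all $z\in\mathcal Z$ and all $r$ with $\mu(B_z(r))\ge\exp(-K^{1/2-\delta})$,*
$$\|\operatorname{cov}(X_{z,r})-\Gamma_z(t)\|_{\rm op}\le K^{-\delta/12},\qquad r^2=2K-2bt. \tag{1}$$

In particular, the local eigenvalues interlace the global ones up to this error. Proposition 4.1 shows that the exponent $1/2$ cannot be increased.

**Theorem 2.2 (noisy samples).** *Under the assumptions of Sections 2.1 and 2.2, let $n\le\exp(K^{1/2-\delta})$. Then w.h.p., uniformly over all $r$ for which $B_{\tilde z}(r)$ contains at least $K\log^2K$ observations,*
$$\|\operatorname{cov}(\tilde X_{n,\tilde z,r})-\Gamma_{x_1}(t)\|_{\rm op}=o(1),\qquad r^2=2K+2\sigma^2D-2bt.$$

The proofs are in Section 5.

## 3. CONSEQUENCES FOR MSVD

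For isotropic data $u$ is a unit vector in the range of $\Sigma$, which gives the following.

**Corollary 3.1.** *In Theorem 2.2 let $\mu$ be isotropic. W.h.p., at all the scales considered there, the local eigenvalues are uniformly within $o(1)$ of*
$$\underbrace{1,\dots,1}_{K-1},\ V(t),\ 0,\dots,0.$$
*Hence the largest gap is $\Delta_{K-1}$ or $\Delta_K$.*

Removing this one dimension takes only linearly many samples. The constant depends on whether the center is counted among the points of the ball ($\iota=1$, as in [13]) or left out ($\iota=0$). Define
$$\psi_\iota(\gamma)=\frac{1-\sqrt\gamma}{4}\Big(3+\sqrt\gamma-\sqrt{(3+\sqrt\gamma)^2-8}\Big)\Big(1-\frac{2\iota\gamma}{(1-\sqrt\gamma)^2}\Big),$$
$$\theta_\iota=\inf\Big\{\frac1{\gamma\bar\Phi(t)}:\ 0<\gamma\le\tfrac12,\ V(t)<\psi_\iota(\gamma)\Big\}.$$

**Theorem 3.2 ($n/K\to\theta$).** *Let $\mu$ be isotropic and satisfy (G1)–(G3). Let $\sigma=0$ and $n/K\to\theta\in(2,\infty)$.*

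*(i) If $\theta>\theta_\iota$, there is $t=t(\theta,\iota)$ such that w.h.p. the ball with $r^2=2K-2bt$ contains at least $2K$ points and its largest gap is $\Delta_{K-1}$.*

*(ii) If $\theta<\theta_\iota$, then w.h.p. the largest gap is $\Delta_K$ in every ball about $x_1$ with at least $2K$ points.*

Numerically, $\theta_0\approx29$ and $\theta_1\approx63$. The center is far from its own neighbors and adds variance in the very direction that the ball compresses, so leaving it out roughly halves the required sample.

The failure in (ii) has the form seen in [13], where the estimate for $\mathbb S^{47}$ is 48. The implementation there also fits growth rates, so our constants are not predictions for that code.

## 4. EXAMPLES

**Manifold data.** The uniform measures on the manifolds below, embedded in $\mathbb R^D$ with $D>K$, are isotropic. They satisfy (G1)–(G3) with $\rho=12$, by the log-Sobolev inequality on spheres, tensorization and the Bakry–Émery criterion [5].

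| Manifold | $k$ | $K$ |
|---|---|---|
| $\sqrt{d+1}\,\mathbb S^d$ | $d$ | $d+1$ |
| $\sqrt{d+1}\,(\mathbb S^d\times\mathbb S^d)$ | $2d$ | $2d+2$ |
| $\sqrt2\,(\mathbb S^1)^d$ | $d$ | $2d$ |
| $\sqrt d\,SO(d)$, $d\ge3$ | $d(d-1)/2$ | $d^2$ |

For large $d$, the largest gap identifies $k$ in the first row from $O(k)$ noiseless samples. In the other rows it is wrong at every scale covered by Corollary 3.1.

**Sharpness.** At mass $\exp(-a\sqrt K)$, any fixed number of directions can shrink.

**Proposition 4.1.** *Let $j\ge2$ and $a>0$. There are laws satisfying (G1)–(G3) with $\rho=\rho(j)$ and $K\to\infty$, and a $j$-dimensional subspace on which $\Sigma=I$, with the following property. Every $z\in\operatorname{supp}\mu$ is the center of a ball of mass $\exp(-(a+o(1))\sqrt K)$ whose covariance, compressed to this subspace, tends to $v_aI$. Here $v_a<1$, and $v_a\to0$ as $a\to\infty$.*

*Proof.* Let $Y,U,U'$ be independent and uniform on $[-\sqrt3,\sqrt3]^j$, $\mathbb S^{d-1}$ and $\mathbb S^{d^3-1}$. Put $K=2d$ and
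$$X=(Y,f_1(Y)U,f_2(Y)U'),\qquad f_1(y)=\sqrt d-|y|^2,\qquad f_2(y)=\sqrt{2d-|y|^2-f_1(y)^2}.$$
Condition (G1) is clear, and the second block gives (G3). The vector $X$ is a function of $(Y,\sqrt dU,\sqrt dU')$ with derivative bounded in terms of $j$, which gives (G2).

Let $z$ correspond to $(y_0,U_0,U_0')$, and put $\xi=\sqrt d\,U\cdot U_0$. Outside an event of probability $2e^{-d/2}$ we have $|U'\cdot U_0'|\le1/d$, and then
$$X\cdot z/f_1(y_0)=(1-|Y|^2/\sqrt d)\,\xi+O(d^{-1/2}).$$
Take $s=(2a\sqrt K)^{1/2}$. Outside that event, the ball $\{X\cdot z\ge sf_1(y_0)\}$ is given by
$$\xi\ge s+s|Y|^2/\sqrt d+O(d^{-1/2}).$$

The density of $\xi$ is proportional to $(1-x^2/d)^{(d-3)/2}$. It is log-concave, with logarithmic derivative $-(1+o(1))s$ on $[s-1,s+1]$. Thus $\mathbb P(\xi\ge s)=e^{-(1+o(1))s^2/2}$, and $\mathbb P(\xi\ge s+x/s)/\mathbb P(\xi\ge s)\to e^{-x}$ locally uniformly. The ball therefore has the stated mass. On it, the law of $Y$ converges to the density proportional to $e^{-2\sqrt2\,a|y|^2}$ on the cube. ∎

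**Unequal norms.** The constant norm in (G1) cannot simply be dropped. For $X=(Y,(\sqrt d+|Y|^2)U)$ we have
$$|X-z|^2=\text{const}+2\sqrt d\,(|Y|^2-\xi)+O(1+|\xi|).$$
A ball of mass bounded below then reweights $Y$ by $\bar\Phi(|y|^2)$ in the limit, which shrinks all $j$ directions.

## 5. PROOFS

We first compute the mean and covariance under the complex weight $e^{\zeta W}$, and then recover the indicator of a ball by Fourier inversion. Set
$$\ell=K^{1/4},\qquad \eta=K^{-\delta/5},\qquad L=\eta\ell,\qquad T=\eta L.$$
Constants $C,c$ may depend on $\rho,\delta,\sigma_0$ and on fixed orders $j,q$, but not on $K$ or $D$. We take $K$ large. Note that $b\asymp\ell^2$ and $|u|\le C$.

### 5.1. Moment inequalities

Write $\|\cdot\|_q$ for the norm in $L^q(\mu)$. By Aida and Stroock [2], (G2) implies $\|f\|_q^2\le\|f\|_2^2+\rho(q-2)\|\nabla f\|_q^2$ for $q\ge2$. Apply this to $|f-\mathbb Ef|$ and use the Poincaré inequality coordinatewise. For tensor-valued $f$ we obtain
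$$\|f-\mathbb Ef\|_q\le\sqrt{\rho q}\,\|\nabla f\|_q. \tag{2}$$
Jensen's inequality and Herbst's argument [5] give, for real $s$ and $t\ge0$,
$$1\le\mathbb Ee^{sW}\le e^{\rho^2s^2/2},\qquad \mathbb P(|W|\ge t)\le2e^{-t^2/(2\rho^2)}. \tag{3}$$

Let $\Lambda(w)=\log\mathbb Ee^{w\cdot X}$. Define the cumulants $\kappa_j=\nabla^j\Lambda(0)$ and the Appell tensors $A_j(x)=\nabla_w^je^{w\cdot x-\Lambda(w)}|_{w=0}$. Then $A_0=1$, $A_1=x$ and $A_2=xx^T-\Sigma$. Moreover $\mathbb EA_j(X)=0$ for $j\ge1$, and
$$A_j(x+y)=\sum_{i\le j}\binom ji\operatorname{Sym}\big(A_{j-i}(x)\otimes y^{\otimes i}\big). \tag{4}$$

For a tensor $B$, all derivatives of $\langle A_j,B\rangle$ of order less than $j$ have mean zero. Iterating (2), as in [1], gives
$$\|\langle A_j,B\rangle\|_q\le j!\,(\rho q)^{j/2}|B|. \tag{5}$$
By duality in each coordinate of $f$,
$$|\mathbb E[A_j(X)\otimes f(X)]|\le C\|f-\mathbb Ef\|_2\qquad(j\ge1). \tag{6}$$
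Since $\kappa_{j+1}=\mathbb E[A_j(X)\otimes X]$, it follows that
$$|\kappa_j|\le C\ell^2,\qquad |\kappa_3[y]|\le C|y|, \tag{7}$$
where $\kappa_3[y]$ is the matrix obtained by contracting one index with $y$.

### 5.2. Exponential weights

Let $0\le s\le T$ and $|\tau|\le L$. Put $\zeta=s+\mathrm i\tau$ and $\varepsilon=\zeta/b$, so that $|\varepsilon|\le C\eta/\ell$ and $\zeta u=\varepsilon\Sigma z$. With $Z$ an independent copy of $X$, define
$$P=\mathbb Ee^{sX\cdot Z/b},\qquad N_j(z)=P^{-1}\,\mathbb E_X\big[e^{\zeta W}A_j(X-\zeta u)\big].$$
Means and $L^q$ norms of functions of $z$ are taken under $\mu$. For Gaussian data $N_j$ would vanish for all $j\ge1$.

**Lemma 5.1.** *Let $\alpha=|\mathbb EN_0|+1/K$. For every fixed $q\ge2$,*
$$\big\|\,|N_0-\mathbb EN_0|+|N_1|+\|N_2\|_{\rm op}\big\|_q\le C\eta\alpha.$$

*Proof.* Put $n_j=\|N_j\|_q$. We bound each $n_j$ in terms of $n_0,\dots,n_{j+1}$, gaining a factor $\eta$, and close the system with a crude bound at a high order.

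*Step 1: the crude bound.* Let $h(z)=P^{-1}\mathbb E_Xe^{sW}$, and let $p$ be the exponent conjugate to $\ell^2$. For fixed $z$, interpolation and (3) give
$$\|e^{sW}\|_p\le\|e^{sW}\|_1^{1-2/\ell^2}\|e^{sW}\|_2^{2/\ell^2}\le C\,\mathbb E_Xe^{sW}.$$
By Hölder's inequality and (5) with exponent $\ell^2$,
$$P^{-1}|\mathbb E_X[e^{\zeta W}A_j(X)]|\le C\ell^jh.$$
The case $j=1$, $\tau=0$ shows that $|\nabla h|\le C\eta h$. Since $\mathbb Eh=1$, (2) yields $\|h\|_q\le2$. Using (4) and $|\zeta u|\le C\ell$, we get
$$n_j\le C\ell^j. \tag{8}$$

*Step 2: gradients.* We have $N_j=\nabla_w^jF|_{w=0}$, where
$$F=P^{-1}e^{-\chi}\,\mathbb E_Xe^{(\varepsilon z+w)\cdot X},\qquad \chi=\Lambda(w)+\varepsilon w\cdot\Sigma z.$$
Direct differentiation gives
$$\nabla_zF=\varepsilon\big[\nabla_wF+\zeta uF+(\nabla\Lambda(w)-\Sigma w)F\big]. \tag{9}$$
The function $\nabla\Lambda(w)-\Sigma w$ and its first derivative vanish at $0$. Differentiating (9) $j$ times in $w$ and using (7),
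$$\|\nabla N_j\|_q\le C\eta\Big(\ell^{-1}n_{j+1}+n_j+\ell\sum_{i\le j-2}n_i\Big). \tag{10}$$

*Step 3: means.* Here we use that the center has the same law as the data. Expand by (4) and integrate over the center first:
$$\mathbb EN_j=\sum_{i\le j}(-1)^i\binom ji\operatorname{Sym}\mathbb E\big[A_{j-i}(X)\otimes\Sigma^{\otimes i}\nabla^iN_0(X)\big].$$
For $j\ge1$, (6) bounds this by $C\sum_{i=1}^j\|\nabla^iN_0\|_2$, where (2) is used for the term $i=0$. Now $\nabla^iN_0=\varepsilon^i\nabla_w^i(Fe^\chi)|_{w=0}$. By (7) and the chain rule, $|\nabla_w^ae^\chi|\le C\ell^a$ at $w=0$. Hence
$$|\mathbb EN_j|\le C\eta\sum_{i\le j}\ell^{-i}n_i\qquad(j\ge1). \tag{11}$$

*Step 4: iteration.* Let $\omega_0=\omega_1=1$, $\omega_2=\ell$, and $\omega_j=\ell^{j-2}$ for $j\ge3$. These weights satisfy $\omega_j\le\omega_{j+1}\le\ell\omega_j\le\omega_{j+2}$. Put $y_j=\max_{1\le i\le j}n_i/\omega_i$. Then (2), (10), (11) and (8) give
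$$y_j\le C\eta(n_0+y_{j+1}),\qquad y_j\le C\ell^2.$$
Iterate $J$ times, where $J=J(\delta)$ satisfies $\eta^{J-1}\ell^2\le1/K$. This gives $y_3\le C\eta(n_0+1/K)$. By (2) and (10), $\|N_0-\mathbb EN_0\|_q$ obeys the same bound. Therefore
$$n_0\le C\alpha,\qquad \|N_0-\mathbb EN_0\|_q+n_1\le C\eta\alpha,\qquad n_2+n_3\le C\eta\ell\alpha. \tag{12}$$

*Step 5: the operator norm of $N_2$.* Put $H=\kappa_3[z]$ and $R=N_2-\varepsilon HN_0$. By (9),
$$\nabla N_0=\varepsilon(N_1+\zeta uN_0),\qquad \nabla N_2=\varepsilon(N_3+\zeta u\otimes N_2+\kappa_3N_0),$$
and so
$$\nabla R=\varepsilon N_3+\varepsilon\zeta\,u\otimes R-\varepsilon^2N_1\otimes H.$$
Since $|H|\le C\ell^2$, (12) gives $\|\nabla R\|_q\le C\eta^2(\alpha+\|R\|_q)$. By (6), (7), (11) and (12),
$$|\mathbb ER|\le|\mathbb EN_2|+C|\varepsilon|\,|\mathbb E[ZN_0(Z)]|\le C\eta\alpha.$$
Thus $\|R\|_q\le C\eta\alpha$ by (2).

It remains to bound $H$. For the standard basis vectors $e_i$, the matrices $H_i=\kappa_3[e_i]$ satisfy $\sum_iH_i^2\preceq CI$, because $\sum_i|H_iy|^2=|\kappa_3[y]|^2$. Hence $\mathbb EH^2\preceq CI$. Also $\operatorname{tr}\mathbb EH^2\le CK$, so $|\mathbb EH^2|\le C\ell^2$. Next,
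$$|\nabla(H^2)|^2\le4\sum_i|H_iH|^2\le C|H|^2\le C\ell^4.$$
By (2), $\|H^2\|_q\le C\ell^2$. As $\|H\|_{\rm op}^2\le|H^2|$, the $L^{2q}$ norm of $\|H\|_{\rm op}$ is at most $C\ell$. Hölder's inequality and (12) with exponent $2q$ now bound the $L^q$ norm of $\|\varepsilon HN_0\|_{\rm op}$ by $C\eta\alpha$. ∎

For a function $f$ of $\tau$, write $[f]=\int_{-L}^L(1+\tau^2)|f|\,d\tau$. Define
$$\mathcal E_s(z)=\big[\,|e^{-\mathrm is\tau}N_0-e^{-\tau^2/2}|+|N_1|+\|N_2\|_{\rm op}\big].$$

**Lemma 5.2.** *For every fixed $q\ge2$, $\|\mathcal E_s\|_q\le C\eta$.*

*Proof.* Let $\phi(\tau)=e^{-\mathrm is\tau}\mathbb EN_0$, so that $\phi(0)=1$. We have
$$\partial_\zeta N_0=\frac zb\cdot N_1+\zeta\,\frac{z^T\Sigma z}{b^2}N_0.$$
The ratio $z^T\Sigma z/b^2$ has mean $1$ and, by (2), standard deviation at most $C\ell^{-2}$. So (12) gives $\phi'=-\tau\phi+O(\eta\alpha)$. For $f=\phi-e^{-\tau^2/2}$ and $\tau\ge0$, it follows that
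$$|f(\tau)|\le C\eta\int_0^\tau e^{-(\tau-y)^2/2}\alpha(y)\,dy,$$
and similarly for $\tau\le0$. Hence $[f]\le C\eta[\alpha]$. Since $L^3\le K$, we also have $[\alpha]\le[f]+C$. Thus $[\alpha]\le C$ and $[f]\le C\eta$. Lemma 5.1 and Minkowski's inequality finish the proof. ∎

### 5.3. Proof of Theorem 2.1

Let $\mathcal Z$ be the set of $z\in\operatorname{supp}\mu$ with $\mathcal E_s(z)\le\sqrt\eta$ for all integers $s\in[0,T]$. Its complement has measure at most $(T+1)(C\sqrt\eta)^q$, which is below $1/K$ for a large fixed $q$. Fix $z\in\mathcal Z$. By (3), every ball in the theorem has $t\le T$. We prove (1) for all $t\le T$.

Take an integer $s\in[0,T]$, a scalar $|\beta|\le1$ and a vector $|y|\le1$. Let $\nu$ be the image under $W-s$ of the positive measure
$$P^{-1}e^{sW}\big(\beta+y\cdot(X-su)\big)^2\,d\mu.$$
We compare $\nu$ with the function $Q\varphi$, where
$$Q(x)=(\beta+x\,y\cdot u)^2+y^T(\Sigma-uu^T)y.$$
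With $\beta_\tau=\beta+\mathrm i\tau\,y\cdot u$, their Fourier transforms are
$$\hat\nu(\tau)=e^{-\mathrm is\tau}\big((\beta_\tau^2+y^T\Sigma y)N_0+2\beta_\tau\,y\cdot N_1+y^TN_2y\big),$$
$$\widehat{Q\varphi}(\tau)=(\beta_\tau^2+y^T\Sigma y)e^{-\tau^2/2}.$$
They differ by at most $C\sqrt\eta$ in $L^1[-L,L]$.

For each bounded interval $I$, Selberg's construction [19] gives continuous integrable functions $S_-\le1_I\le S_+$, with Fourier transforms supported in $[-L,L]$ and $\int|S_\pm-1_I|\le2\pi/L$. Integrate them against $\nu$ and $Q\varphi$. Since $Q\varphi$ is bounded, we get
$$\Big|\nu(I)-\int_IQ\varphi\Big|\le C\big(|I|\sqrt\eta+1/L\big). \tag{13}$$

Suppose $s\ge1$ and $t\in[s,s+2]$. Apply (13) to $I=[t-s,\,t-s+a]$ and integrate against $s^2e^{-sa}\,da$ on $(0,\infty)$. Since $s/L\le\eta$,
$$\frac{se^{st}}P\,\mathbb E\big[(\beta+y\cdot(X-su))^21_{W\ge t}\big]=se^{st-s^2/2}\,\mathbb E\big[Q(G-s)1_{G\ge t}\big]+O(\sqrt\eta).$$
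Moreover,
$$se^{st-s^2/2}\bar\Phi(t)=\int_0^\infty e^{-x}\varphi(t-s+x/s)\,dx\ge c.$$
Therefore
$$\mathbb E\big[(\beta+y\cdot(X-su))^21_{W\ge t}\big]=Pe^{-s^2/2}\bar\Phi(t)\Big(\mathbb E[Q(G-s)\mid G\ge t]+O(\sqrt\eta\log K)\Big). \tag{14}$$
This also holds for $s=0$, where $P=1$, and all $t\le2$. To see this, apply (13) to $[t,\infty)\cap[-\log K,\log K]$ and bound the tails by (3), (5) and Cauchy–Schwarz.

The case $\beta=1$, $y=0$ of (14) gives the mass $p(t)=\mathbb P(W\ge t)$. Divide by it, noting that the first two conditional moments of $G-s$ are bounded. The cases $\beta=0,\pm1$ then give the first two conditional moments of $y\cdot(X-su)$, and hence
$$\operatorname{Var}(y\cdot X\mid W\ge t)=y^T(\Sigma-uu^T)y+V(t)(y\cdot u)^2+O(\sqrt\eta\log K),$$
uniformly in $|y|\le1$. Since $\sqrt\eta=K^{-\delta/10}$, this proves (1). ∎

We record two further consequences of (14), valid uniformly for $t\le T$:
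$$p(t)=\bar\Phi(t)+o(1),\qquad p(t+a)=(1+o(1))\,p(t)\quad\text{for }0\le a\le C/\ell. \tag{15}$$

### 5.4. Proof of Theorem 2.2

Since the mean minimizes the sum of squared deviations, finite point sets satisfy
$$\#I\cdot\operatorname{cov}(I)\preceq\#J\cdot\operatorname{cov}(J)\qquad\text{whenever }I\subset J. \tag{16}$$
Condition on $z=x_1\in\mathcal Z$. Put $m_0=K\log^2K$, $W_i=x_i\cdot z/b$ and $I_t=\{i\ge2:W_i\ge t\}$.

*A grid of scales.* Let $t$ range over $\ell^{-1}\mathbb Z\cap[-T,T]$, which has fewer than $K$ elements. By Bernstein's inequality, w.h.p. $\#I_t=(n-1)p(t)+o(np(t)+m_0)$ throughout the grid.

Given $I_t$, with $m=\#I_t\ge m_0/2$, its points are i.i.d. from the conditional law. Denote the mean of that law by $a_t$. The vectors $(1,x_i-a_t)$ have squared norm at most $CK$ and, by (1), a second moment matrix of bounded norm. For such vectors, the empirical second moment matrix is within $\epsilon\le1$ of its mean in operator norm, except with probability $4m^2e^{-c\epsilon^2m/K}$ [16]. For $\epsilon=(\log K)^{-1/4}$ this probability is $o(1/K)$.

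The noise is independent of $I_t$. The standard bound on the norm of a Gaussian matrix gives, except with probability $e^{-m}$,
$$\Big\|\frac{\sigma^2}m\sum_{i\in I_t}\xi_i\xi_i^T\Big\|_{\rm op}\le C\sigma^2(1+D/m)=o(1).$$
So w.h.p. the noisy points indexed by $I_t$ have covariance $\Gamma_z(t)+o(1)$, at all grid values with $\#I_t\ge m_0/2$.

*All scales.* By (3), Gaussian and chi-squared tail bounds, and a union bound, w.h.p. all $i\ge2$ satisfy $|W_i|\le T/2$ and
$$|\tilde x_i-\tilde x_1|^2=2K+2\sigma^2D-2bW_i+O(\ell).$$
Here we used $\sigma\sqrt K+\sigma^2\sqrt D\le C$ and $\log n=o(T^2)$.

Let $J$ index the points of $B_{\tilde z}(r)$ other than the center. It is empty for $t\ge3T/4$. It contains every $i\ge2$ for $t\le-3T/4$, where $V(t)=1-o(1)$. So we may assume $|t|\le3T/4$. Then $I_{t_+}\subset J\subset I_{t_-}$ for grid values $t_\pm=t+O(1/\ell)$.

If $\#J\ge m_0-1$, then (15) shows that these three sets have asymptotically equal sizes. By (16), the covariance over $J$ is $\Gamma_z(t)+o(1)$. Adding the center changes it by $O(K/m_0)=o(1)$. ∎

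### 5.5. Proof of Theorem 3.2

Work in the range of $\Sigma$ and condition on $z=x_1\in\mathcal Z$. Fix $t\in[-\infty,\infty)$ with $\gamma=\gamma(t):=1/(\theta\bar\Phi(t))<1$. Constants may now depend on $t$ and $\theta$. By (15), $m=\#I_t$ satisfies $K/m\to\gamma$ in probability, and we condition on $I_t$. Let $\lambda_\pm=(1\pm\sqrt\gamma)^2$. Let $g(\lambda)=\int(x-\lambda)^{-1}\,d\mathrm{MP}_\gamma(x)$ be the Stieltjes transform of the Marchenko–Pastur law. It satisfies
$$1/g=1/(1+\gamma g)-\lambda. \tag{17}$$

*Step 1: the whitened sample.* Let $a_t$ and $C_t$ be the conditional mean and covariance. Then $|a_t|\le C$ and, by (1), $\|C_t^{-1}\|_{\rm op}\le C$. With independent random signs put
$$v_i=\pm\big(1,\,C_t^{-1/2}(x_i-a_t)\big),\qquad S=\frac1m\sum_{i\in I_t}v_iv_i^T.$$
The $v_i$ are centered with identity covariance. The conditional law has bounded density with respect to $\mu$, so (5) gives $\mathbb E|v_i^TBv_i-\operatorname{tr}B|^4\le C|B|^4$ for all matrices $B$.

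This bound implies that the spectral distribution of $S$ tends to $\mathrm{MP}_\gamma$ [3]. By Markov's inequality it also implies the strong tail projection property of [6], under which the extreme eigenvalues of $S$ tend to $\lambda_\pm$ in probability.

For fixed unit vectors $x,y$ and $\lambda\notin[\lambda_-,\lambda_+]$ we further have
$$x^T(S-\lambda)^{-1}y-g(\lambda)\,x\cdot y\to0\quad\text{in probability}. \tag{18}$$
We recall the standard argument; see [20] for stronger results. For nonreal $\lambda$, let $\mathcal R=(S-\lambda)^{-1}$, and let $\mathcal R_i$ be the resolvent with $v_i$ removed. By the Sherman–Morrison formula, $x^T(\mathcal R-\mathcal R_i)y$ is $O(1/m)$ in $L^2$. The Efron–Stein inequality then bounds the variance of $x^T\mathcal Ry$ by $C/m$. Next take expectations in
$$x\cdot y+\lambda x^T\mathcal Ry=\frac1m\sum_i\frac{(x\cdot v_i)\,v_i^T\mathcal R_iy}{1+v_i^T\mathcal R_iv_i/m}.$$
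The denominators are bounded away from zero and tend to $1+\gamma g$, so (17) gives (18). Real $\lambda$ follow from the convergence of the extreme eigenvalues.

The empirical covariance $S_0$ of the vectors $C_t^{-1/2}x_i$ is the Schur complement of the corner entry $1$ of $S$. Its spectrum therefore lies between the extreme eigenvalues of $S$ and has the same limit law. Also, $(S_0-\lambda)^{-1}$ is the lower block of $(S-\lambda+\lambda e_0e_0^T)^{-1}$, where $e_0$ is the first basis vector. For positive $\lambda\notin[\lambda_-,\lambda_+]$ we have $1+\lambda g\ne0$, so Sherman–Morrison and (18) give
$$u^T(S_0-\lambda)^{-1}u\to g(\lambda). \tag{19}$$

*Step 2: the local spectrum.* Write $\Gamma=\Gamma_z(t)$ and $V=V(t)$. The center is $\sqrt K\,u$, and the empirical mean of its neighbors is bounded in probability. Up to $o(1)$, the local covariance is thus
$$M=\Gamma^{1/2}S_0\Gamma^{1/2}+\iota\gamma\,uu^T.$$
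The matrix $M-\lambda$ is congruent to
$$S_0-\lambda-\beta uu^T,\qquad \beta=\frac{\lambda(1-V)-\iota\gamma}V.$$

If $\lambda>\lambda_+$, then $\beta\ge-\gamma$ and $\gamma|g(\lambda)|\le\sqrt\gamma/(1+\sqrt\gamma)<1$. By (19), $M\prec\lambda I$ w.h.p. Since $M$ and $S_0$ have the same compression to $u^\perp$, interlacing now shows that $\lambda_1(M),\dots,\lambda_{K-1}(M)$ are uniformly close to the quantiles of $\mathrm{MP}_\gamma$. In particular $\lambda_{K-1}\to\lambda_-$ and $\max_{i\le K-2}\Delta_i\to0$.

If $0<\lambda<\lambda_-$, then by (19), w.h.p. $\lambda_K(M)<\lambda$ when $\beta g>1$, and $\lambda_K(M)>\lambda$ when $\beta g<1$. The condition $\beta g>1$ reads
$$V<\Psi(\gamma,\lambda):=x\,(1-\iota\gamma/\lambda),\qquad x=\frac{\lambda g}{1+\lambda g}.$$
By (17), $x$ is the smaller root of $x^2-(1-\gamma+\lambda)x+\lambda=0$. Solving gives $\Psi(\gamma,\lambda_-/2)=\psi_\iota(\gamma)$. Since $\Delta_K=\lambda_K$ and $\Delta_{K-1}=\lambda_--\lambda_K+o(1)$, the largest gap is w.h.p. $\Delta_{K-1}$ if $V<\psi_\iota(\gamma)$, and $\Delta_K$ if $V>\psi_\iota(\gamma)$.

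*Step 3: the choice of scale.* If $\theta>\theta_\iota$, choose $\gamma<1/2$ and $t$ with $V(t)<\psi_\iota(\gamma)$ and $1/(\gamma\bar\Phi(t))<\theta$. Increase $t$ until the second inequality becomes an equality. The first persists, which proves (i).

If $\theta<\theta_\iota$, define $t_0$ by $\gamma(t_0)=1/2$. Then $V(t)>\psi_\iota(\gamma(t))$ on $[-\infty,t_0]$. Otherwise, slightly increasing $t$ with $\gamma$ fixed would contradict $\theta<\theta_\iota$. By compactness there is $\epsilon>0$ such that
$$V(t)>\Psi\big(\gamma(t),(\tfrac12+\epsilon)\lambda_-\big)\qquad\text{on }[-\infty,t_0+\epsilon].$$
Apply Step 2 on a finite grid in this interval, along which consecutive values of $\bar\Phi$ have ratio sufficiently close to $1$, and interpolate by (16). W.h.p., throughout the interval, $\lambda_K\ge(1+\epsilon)\lambda_{K-1}/2$ and $\Delta_1,\dots,\Delta_{K-2}<\lambda_K$. Balls with $t>t_0+\epsilon$ contain fewer than $2K$ points w.h.p. This proves (ii). ∎

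## 6. CONCLUSION

For data satisfying (G1)–(G3), restriction to a ball about a typical center changes the covariance in a single direction, as long as the ball has mass at least $\exp(-K^{1/2-\delta})$. In this range the local spectrum is determined, up to $o(1)$, by the global covariance, the center and the radius. Success on high-dimensional spheres is therefore weak evidence that a spectral method has found tangent planes, and a product of two spheres is a more informative test.

These results do not rule out other estimators, or the use of finer fluctuations of the eigenvalues. The example in Proposition 4.1 is not isotropic, and we leave open the optimal exponent for isotropic data.
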